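# Distributed Compressed Sensing in Time-Varying Networks: A Short Convergence Proof by Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the recovery of a sparse signal by agents that communicate over a time-varying network. Patterson, Eldar and Keidar proposed a consensus-based version of Iterative Hard Thresholding (IHT) for this task, and proved its convergence by developing a theory of IHT with inexact gradients. We give a short, self-contained proof of their theorem in which no gradient error is estimated. An unfinished consensus computation returns the exact gradient of a reweighted sum of the agents' losses. Once the losses are shifted to be nonnegative, this sum lies within a factor close to one of the true objective, and the ordinary descent argument applies. The proof also shows that the number of consensus steps need not depend on the iterate and may grow polylogarithmically. The known results for square-summable gradient errors follow as a corollary.

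## I. Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^N$ from far fewer than $N$ measurements. In a sensor network these measurements are held by different agents, and one would like the agents to recover $x$ by exchanging messages with their neighbors. IHT [2], [3] suits this setting. It alternates a gradient step with the removal of small entries, so the only quantity to be computed across the network is a sum of local gradients.

When the links change over time, this sum can only be approximated. Patterson, Eldar and Keidar [1] approximate it by finitely many steps of distributed consensus, and call the resulting algorithm *consensus-based distributed IHT*, or CB-DIHT. Their main theorem [1, Thm. 4.6] says that all accumulation points of CB-DIHT are $L$-stationary. For least squares under a spark condition, it says that all agents converge to one such point.

Their proof regards the consensus output as the true gradient plus an error. The error scales with the local gradients, which may be unbounded along the iterates. It is controlled by a growth bound on the gradients and by running more consensus steps when the iterate is large. The analysis of IHT is then redone with the error carried through each step.

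We take a different route. All agents evaluate their losses $f_p$ at the same point, so the consensus output is, up to a fixed scale, the *exact* gradient of a weighted sum $F=\sum_p a_pf_p$. We may assume that $f_p\ge0$. If every weight is within $\delta$ of one, then the objective $f=\sum_pf_p$ satisfies
$$(1-\delta)f\le F\le(1+\delta)f$$
on all of $\mathbb R^N$. A step that decreases $F$ therefore almost decreases $f$, however large the iterate or the gradients may be. This observation replaces both the error estimate and the perturbed analysis of IHT.

### A. Related Work

Beck and Eldar [3] introduced $L$-stationarity and proved the corresponding theorem for centralized IHT. We use their descent argument for a single step. As in [3] and [1], convergence for least squares comes from finiteness of the stationary set and vanishing steps, a principle that goes back to Ostrowski [4]. We identify accumulation points by taking limits in a nearest-point inequality, as is customary for proximal methods [5].

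Later work has shortened the treatment of additive gradient errors. Sun et al. [6, Lemmas 3 and 8] absorb the error by Young's inequality and add a tail sum of squared errors to the objective. Nabou et al. [7] similarly exchange a gradient error for a larger Lipschitz constant and an error in function value. Inserting this device into [1] gives the simplest earlier argument that we know. That argument still needs a perturbed descent inequality and a separate proof that the consensus errors are square-summable.

Viewing a distributed method as an exact method for another objective is an established idea. Decentralized gradient descent is gradient descent on a penalized function [8], and unequal aggregation in federated learning optimizes a reweighted loss [9]. Methods whose objective changes in each iteration are known as diagonal methods [10]. Our contribution is to combine reweighting with the relative bound above, which removes the error analysis from the theorem of [1].

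The two remaining tools are classical. Rescaling an almost decreasing sequence by a convergent product is the device of Robbins and Siegmund [11]. The geometric convergence of consensus follows the arguments of [12], [13]. Its proof is omitted in [1], and we include one.

### B. Outline

Section II fixes the problem and the network model. Section III states a result on IHT with varying objectives, describes CB-DIHT, and proves the main theorem. Section IV compares the proof with the earlier ones, and Section V concludes. The centralized results are proved in the Appendix.

## II. Problem Formulation

There are $P$ agents, and agent $p$ holds a differentiable loss $f_p:\mathbb R^N\to\mathbb R$. Let $\Sigma_K$ be the closed set of vectors with at most $K$ nonzero entries. The agents' common problem is
$$\text{minimize } f(x):=\sum_{p=1}^Pf_p(x)\quad\text{subject to } x\in\Sigma_K. \tag{1}$$
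Throughout, $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** For each $p$:

(a) $f_p$ is bounded below;

(b) $\nabla f_p$ is Lipschitz on $\mathbb R^N$ with constant $L_{f_p}$.

We write $L_f$ for a Lipschitz constant of $\nabla f$, which may be smaller than $\sum_pL_{f_p}$. A linear growth bound on $\nabla f_p$ is also listed in [1], but we do not use it.

In *compressed sensing*, $f_p(x)=\|A_px-b_p\|^2$. Stacking the $A_p$ and the $b_p$ gives $f(x)=\|Ax-b\|^2$. The condition $\operatorname{spark}(A)>K$ means that every set of at most $K$ columns of $A$ is linearly independent.

*Time-Varying Network Model:* In each discrete time step some set of directed links is present, and a message sent over a present link arrives before the next step. Let $E^{(\infty)}$ be the set of links that are present infinitely often.

**Assumption 2.**

(a) The links in $E^{(\infty)}$ form a strongly connected graph on the agents.

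(b) For some integer $C\ge1$, each link in $E^{(\infty)}$ is present at least once in any $C$ consecutive steps.

## III. Convergence in Time-Varying Networks

We first treat centralized IHT with an objective that changes between iterations. We then bound the consensus weights and show that CB-DIHT is a special case.

### A. IHT with Varying Objectives

Let $\mathcal T_K(y)$ be the set of vectors obtained by keeping $K$ entries of $y$ of largest magnitude and setting the others to zero. Using a set allows for any way of breaking ties. The members of $\mathcal T_K(y)$ are exactly the points of $\Sigma_K$ nearest to $y$.

**Definition 1** ([3]). For $L>0$, a vector $x^*$ is *$L$-stationary* if
$$x^*\in\mathcal T_K\big(x^*-\tfrac1L\nabla f(x^*)\big).$$

Given differentiable functions $F_0,F_1,\ldots$ on $\mathbb R^N$, consider the iteration
$$x^{(k+1)}\in\mathcal T_K\big(x^{(k)}-\tfrac1L\nabla F_k(x^{(k)})\big). \tag{2}$$
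The next two results are proved in the Appendix.

**Theorem 3.1.** *Let $f\ge0$ be differentiable, and let $\{x^{(k)}\}$ satisfy (2). Suppose that:*

*(a) $|F_k-f|\le\delta_kf$ on $\mathbb R^N$, where $\delta_k\ge0$ and $\sum_k\delta_k<\infty$;*

*(b) for some $\ell<L$ and all large $k$, $\nabla F_k$ is Lipschitz with constant $\ell$;*

*(c) $\nabla F_k\to\nabla f$ pointwise.*

*Then every accumulation point of $\{x^{(k)}\}$ is $L$-stationary. If, in addition, $f(x)=\|Ax-b\|^2$ up to an additive constant and $\operatorname{spark}(A)>K$, then $\{x^{(k)}\}$ converges to an $L$-stationary point.*

This theorem also contains the results on inexact gradients in [1, Thms. 4.1 and 4.2]. We record them for completeness, although our analysis of CB-DIHT does not need them.

**Corollary 3.2.** *Let $f$ be bounded below, let $\nabla f$ be Lipschitz with constant $L_f<L$, and let*
$$x^{(k+1)}\in\mathcal T_K\big(x^{(k)}-\tfrac1L(\nabla f(x^{(k)})+\epsilon^{(k)})\big),\qquad\sum_k\|\epsilon^{(k)}\|^2<\infty.$$
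*Then both conclusions of Theorem 3.1 hold.*

### B. Diffusive Consensus

The consensus routine of [1] is started by agent 1. We number the steps of each run from $0$. At first only agent 1 is *initiated*. A link is *active* in a step if both of its ends were initiated before that step. In each step, every initiated agent sends an initiation message over its present, inactive outgoing links, and the recipients become initiated.

Agent $p$ contributes a vector $v_p^{(0)}$, and the vectors are updated by
$$v_q^{(t+1)}=\sum_{p=1}^Pw_{qp}^{(t)}v_p^{(t)}. \tag{3}$$

**Assumption 3.** There is an $\eta\in(0,1)$ such that, in every step of every run:

(a) the matrix $W^{(t)}=[w^{(t)}_{qp}]$ is doubly stochastic;

(b) its diagonal entries are at least $\eta$, and for $q\ne p$ we have $w_{qp}^{(t)}\ge\eta$ if the link from $p$ to $q$ is present and active, and $w_{qp}^{(t)}=0$ otherwise.

An uninitiated agent has no active links, so its vector is neither read nor changed. Thus (3) is valid even if an agent computes $v_p^{(0)}$ only upon initiation. The first $s$ steps of a run act through the matrix $\Phi(s)=W^{(s-1)}\cdots W^{(0)}$, with $\Phi(0)=I$.

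**Proposition 3.3.** *Let Assumptions 2 and 3 hold, and put $D=PC$ and $\rho=1-\eta^D$. In any run, all agents are initiated within $D$ steps, and for all $p$, $q$ and $s$,*
$$\big|[\Phi(s)]_{qp}-\tfrac1P\big|\le\rho^{\,s/D-2}.$$

*Proof:* Call an evolving, nonempty set of agents *spreading* if it never loses a member and, in each step, gains every agent to which a member has a present link in $E^{(\infty)}$. By Assumption 2, a spreading set grows in every $C$ steps until it contains all agents. This takes at most $(P-1)C$ steps.

The initiated agents form a spreading set. This proves the first claim, and it shows that from step $D$ on all links in $E^{(\infty)}$ are active.

Let $B$ be the product of the weight matrices of $D$ consecutive steps, starting at step $D$ or later. Apply its factors one at a time to the $p$th unit vector $e_p$. By Assumption 3, the coordinates that are at least $\eta^j$ after $j$ factors form a spreading set. Hence every entry of $B$ is at least $\eta^D$.

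For any $u\in\mathbb R^P$, the entries of $Bu$ therefore lie between $\min u$ and $\eta^D\min u+\rho\max u$. So $B$ multiplies the range $\max u-\min u$ by at most $\rho$, and no stochastic matrix increases the range. The first $s$ steps contain at least $s/D-2$ disjoint blocks of this kind. The entries of $\Phi(s)e_p$ thus have range at most $\rho^{\,s/D-2}$. Their mean is $1/P$ by double stochasticity, and the bound follows. ∎

In the pseudocode of [1], a link is used only after an initiation message has passed between its ends. For links in $E^{(\infty)}$ this takes at most $C$ further steps, so the choice $D=PC$ covers that convention too.

### C. The CB-DIHT Algorithm

Agent 1 knows $K$ and a constant $L_{TV}>L_f/P$, and starts from an initial vector $x_1^{(0)}$. Iteration $k$ of CB-DIHT [1] proceeds as follows.

1. Agent 1 starts a consensus run whose initiation message is $(k,x_1^{(k)})$.
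2. When agent $p$ is initiated in this run, it abandons any older run, sets $x_p^{(k)}=x_1^{(k)}$, and contributes $v_p^{(0)}=\nabla f_p(x_1^{(k)})$.
3. After $s^{(k)}=\big\lceil\frac12(k+\|x_1^{(k)}\|^2)\big\rceil$ steps, agent 1 uses its current consensus vector for a gradient step with step size $1/L_{TV}$, and thresholds the result.

Write $\Phi_k$ for the matrix $\Phi(s^{(k)})$ of run $k$. The update is then
$$x_1^{(k+1)}\in\mathcal T_K\Big(x_1^{(k)}-\frac1{L_{TV}}\sum_{p=1}^P[\Phi_k]_{1p}\nabla f_p(x_1^{(k)})\Big). \tag{4}$$

### D. Algorithm Analysis

We can now prove the main theorem of [1].

**Theorem 3.4** ([1, Thm. 4.6]). *Under Assumptions 1–3, run CB-DIHT with $L_{TV}>L_f/P$, and put $L=PL_{TV}$.*

1. *For each agent $p$, every accumulation point of $\{x_p^{(k)}\}$ is an $L$-stationary point of (1).*
2. *In compressed sensing with $\operatorname{spark}(A)>K$, each sequence $\{x_p^{(k)}\}$ converges to an $L$-stationary point.*

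*Moreover, if the sequence of one agent converges, then the sequences of all agents converge to the same limit.*

*Proof:* Adding constants to the losses changes neither the algorithm nor the $L$-stationary points. By Assumption 1(a), we may therefore take every $f_p\ge0$. Define
$$a_p^{(k)}=P[\Phi_k]_{1p},\qquad F_k=\sum_{p=1}^Pa_p^{(k)}f_p,\qquad\delta_k=\max_p|a_p^{(k)}-1|.$$
With these functions, (4) is exactly (2). Since $s^{(k)}\ge k/2$, Proposition 3.3 gives $\delta_k\le P\rho^{\,k/(2D)-2}$, which is summable.

The hypotheses of Theorem 3.1 can be read off from the identity $F_k-f=\sum_p(a_p^{(k)}-1)f_p$:

(a) $|F_k-f|\le\delta_kf$, because every $f_p\ge0$;

(b) $\nabla F_k$ has Lipschitz constant $L_f+\delta_k\sum_pL_{f_p}$, which tends to $L_f<L$;

(c) $\nabla F_k\to\nabla f$ pointwise, because $a_p^{(k)}\to1$.

This proves both numbered claims for agent 1. For $k\ge2D$ we have $s^{(k)}\ge D$, so every agent is initiated in run $k$ and $x_p^{(k)}=x_1^{(k)}$. The remaining assertions follow. ∎

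## IV. Discussion

Besides the consensus bound and the finiteness argument for least squares, the proof in [1] has four parts.

1. The gradient errors are shown to be square-summable, using the growth of the gradients and the term $\|x_1^{(k)}\|^2$ in $s^{(k)}$.
2. A descent inequality with an error term is derived.
3. This inequality is summed by means of Cauchy–Schwarz and a quadratic inequality, and summed again to bound the iterates.
4. Stationarity is checked coordinate by coordinate, using a characterization from [3].

The device of [6] shortens the third part but keeps the first two. In our proof the first two parts give way to the three observations (a)–(c) above. The third becomes a multiplication by a scalar, and the fourth becomes a single limit. What makes this possible is the hypothesis that *each* loss is bounded below. It is assumed in [1], but used there only to bound the sum $f$.

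The proof also gives more than the original statement. It uses the schedule only through the convergence of $\sum_k\rho^{\,s^{(k)}/D}$, which itself forces $s^{(k)}\ge D$ for large $k$. Theorem 3.4 therefore holds for every schedule with $s^{(k)}/\log k\to\infty$, and the term $\|x_1^{(k)}\|^2$ is unnecessary. For example, $s^{(k)}=\lceil\log^2(k+2)\rceil$ requires no knowledge of the network. With this choice, the first $n$ iterations take $O(n\log^2n)$ consensus steps, compared with at least $n(n-1)/4$ under the original schedule.

## V. Conclusion

We have proved the convergence theorem for CB-DIHT by recognizing each iteration as an exact IHT step for a reweighted objective. Nonnegativity of the losses turns the accuracy of the consensus weights into a relative bound on that objective, valid on the whole space. No estimate of the gradient error is then needed, and the same guarantees hold with a shorter consensus schedule that does not depend on the iterates.

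## Appendix: Proofs for IHT with Varying Objectives

We use the standard descent lemma: if $\nabla F$ is Lipschitz with constant $\ell$, then
$$F(x+d)\le F(x)+\nabla F(x)^{\mathsf T}d+\tfrac\ell2\|d\|^2. \tag{5}$$
It follows by integrating $(\nabla F(x+td)-\nabla F(x))^{\mathsf T}d\le\ell t\|d\|^2$ over $0\le t\le1$.

**Proof of Theorem 3.1.** After discarding finitely many iterations, we may assume for every $k$ that $x^{(k)}\in\Sigma_K$, that $\delta_k<1$, and that (b) holds. Put
$$d^{(k)}=x^{(k+1)}-x^{(k)},\qquad y^{(k)}=x^{(k)}-\tfrac1L\nabla F_k(x^{(k)}),\qquad\beta=\tfrac{L-\ell}2>0.$$
Thresholding returns a nearest sparse vector, so
$$\|x^{(k+1)}-y^{(k)}\|\le\|v-y^{(k)}\|\quad\text{for all }v\in\Sigma_K. \tag{6}$$

*Descent.* Taking $v=x^{(k)}$ in (6) and squaring gives $\nabla F_k(x^{(k)})^{\mathsf T}d^{(k)}\le-\frac L2\|d^{(k)}\|^2$. By (5), we get $F_k(x^{(k+1)})+\beta\|d^{(k)}\|^2\le F_k(x^{(k)})$. Hypothesis (a) then yields
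$$(1-\delta_k)f(x^{(k+1)})+\beta\|d^{(k)}\|^2\le(1+\delta_k)f(x^{(k)}). \tag{7}$$
The products $R_k=\prod_{j\ge k}\frac{1+\delta_j}{1-\delta_j}\ge1$ are finite because $\sum_j\delta_j<\infty$. Multiplying (7) by $R_{k+1}/(1-\delta_k)\ge1$ gives
$$R_{k+1}f(x^{(k+1)})+\beta\|d^{(k)}\|^2\le R_kf(x^{(k)}).$$
The nonnegative sequence $R_kf(x^{(k)})$ is thus nonincreasing, so it converges. Hence $f(x^{(k)})$ is bounded and $d^{(k)}\to0$.

*Accumulation points.* Suppose that $x^{(k)}\to x^*$ along a subsequence. Then $x^*\in\Sigma_K$, and $x^{(k+1)}\to x^*$ along the same subsequence. By (b),
$$\|\nabla F_k(x^{(k)})-\nabla F_k(x^*)\|\le\ell\|x^{(k)}-x^*\|,$$
so (c) gives $y^{(k)}\to y^*:=x^*-\frac1L\nabla f(x^*)$ along it as well. In the limit, (6) says that $\|x^*-y^*\|\le\|v-y^*\|$ for all $v\in\Sigma_K$. That is, $x^*\in\mathcal T_K(y^*)$, and $x^*$ is $L$-stationary.

*Least squares.* By the spark condition, each of the finitely many column submatrices $A_S$ with $|S|\le K$ is injective. So there is a $\sigma>0$ with $\|Ax\|\ge\sigma\|x\|$ on $\Sigma_K$. Since $f(x^{(k)})$ is bounded, so is $x^{(k)}$.

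Thresholding does not alter the entries it keeps, so at an $L$-stationary point $x$ the gradient vanishes on the support $S$ of $x$. This reads $A_S^{\mathsf T}A_Sx_S=A_S^{\mathsf T}b$, which determines $x$ from $S$. The set $Z$ of accumulation points is therefore finite.

Let $z^{(k)}$ be a point of $Z$ nearest to $x^{(k)}$. A bounded sequence approaches its set of accumulation points, so $x^{(k)}-z^{(k)}\to0$. Together with $d^{(k)}\to0$, this gives $z^{(k+1)}-z^{(k)}\to0$. As $Z$ is finite, $z^{(k)}$ is eventually constant, and $x^{(k)}$ converges to that point of $Z$. ∎

**Proof of Corollary 3.2.** Add a constant to $f$ so that $f\ge1$. Put $\tau=(L-L_f)/2$ and $\delta_k=\|\epsilon^{(k)}\|^2/\tau$. If $\epsilon^{(k)}=0$, let $F_k=f$. Otherwise let
$$F_k(x)=f(x)+\delta_k\sin\big((x-x^{(k)})^{\mathsf T}\epsilon^{(k)}/\delta_k\big).$$
Then $\nabla F_k(x^{(k)})=\nabla f(x^{(k)})+\epsilon^{(k)}$, so the iterates satisfy (2). The added term is at most $\delta_k\le\delta_kf$ in absolute value, which gives (a). Its Hessian has norm at most $\|\epsilon^{(k)}\|^2/\delta_k=\tau$, which gives (b) with $\ell=L_f+\tau$. Its gradient has norm at most $\|\epsilon^{(k)}\|\to0$, which gives (c). Theorem 3.1 now applies. ∎
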